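# Stepsizes Cannot Make Muon Noise-Adaptive: The Price of Orthogonalized Momentum without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** NAMO, NAMO-D and related optimizers try to adapt Muon to gradient noise by rescaling the orthogonalized momentum. We determine how much such rescaling can achieve. At a constant momentum coefficient, no deterministic scalar or neuron-wise scaling improves on the worst-case rate of Muon with a constant stepsize. If the noise level is unknown, the best norm-based method loses a factor of order $T^{1/8}$ against noise-tuned Muon after $T$ steps. With an arbitrary momentum schedule the loss has order $(\log T)^{1/4}$, and no schedule removes it. The loss disappears when the momentum coefficient reacts to the gradients. We give such a method, FOMO, which attains the tuned rate with no logarithmic factor and with the optimal dependence on dimension. Finally, we show that the obstruction is geometric: in dimension at least three, a stepsize rule can make steepest descent with fixed momentum converge under noise if and only if the norm is Euclidean.

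## 1 Introduction

A stochastic optimizer is noise-adaptive if one setting of its hyperparameters gives the best rate at every noise level. On smooth nonconvex problems this means a gradient norm of order $T^{-1/2}+\sqrt{\sigma}\,T^{-1/4}$, without knowledge of the noise level $\sigma$. For stochastic gradient descent (SGD), a second-moment stepsize achieves this up to logarithms (Ward et al., 2020; Faw et al., 2022). This suggests a design principle: choose a direction that works well with exact gradients, and let the stepsize handle the noise.

Muon (Jordan et al., 2024) provides such a direction for matrix parameters. If the momentum has reduced singular value decomposition $M=U\Sigma V^T$, Muon moves along $\operatorname{Orth}(M)=UV^T$. Zhang, Liu and Schaeffer (2026) apply the principle to this direction. Their optimizer NAMO takes the step

$$\Theta_t=\Theta_{t-1}-\eta\,\frac{\|\hat M_t\|_F}{\sqrt{\hat v_t}+\epsilon_t}\operatorname{Orth}(\hat M_t),$$

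where $\hat M_t$ and $\hat v_t$ are moving averages of the gradient and of its squared norm. NAMO-D uses one such factor per column.

For exact gradients they prove the rate $T^{-1/2}$, with a momentum coefficient $\mu$ bounded away from one. For noisy gradients they prove the rate $T^{-1/4}+\sqrt\sigma\,T^{-1/8}$, with $1-\mu$ of order $T^{-1/2}$. The two guarantees use different momenta, so they leave open whether the scaling can do the adapting.

We show that it cannot, and we find the exact order of the loss against Muon tuned with knowledge of $\sigma$.

| Momentum coefficient | Loss under the best norm-based scaling |
|---|---|
| Constant | $\asymp T^{1/8}$ |
| Any schedule fixed in advance | $\asymp(\log T)^{1/4}$ |
| Chosen from observed gradients | $\mathcal O(1)$ |

Two effects are responsible. When the memory is short, noise can erase the gradient from $\operatorname{Orth}(M_t)$, and rescaling does not restore it. When the memory is long, the direction turns too slowly, whatever the stepsize.

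### 1.1 Related work

The rate of noise-tuned Muon follows from the analysis of normalized momentum (Cutkosky and Mehta, 2020; Kovalev, 2025). Zhang and Lin (2026) show that its noise term is optimal among gradient-only methods when the larger matrix dimension is large. Scaled variants of Muon include AdaGO (Zhang, Liu and Schaeffer, 2025), NorMuon (Li et al., 2025) and the rules of Demidovich et al. (2026).

The closest lower bound is that of Tao et al. (2026). They prove that Muon's tuned rate is tight over constant stepsizes and constant momenta, using a rotating gradient and a history-dependent two-state noise. We use devices of both kinds, against adaptive scalings and arbitrary momentum schedules. Noise that makes every update useless appears in Karimireddy et al. (2019) for sign descent and in Gratton and Toint (2026) for Muon. Huang et al. (2026) show that a prescribed momentum fails under shuffling. The construction of a hard function by interpolation along the trajectory follows Drori and Shamir (2020).

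Data-dependent memory appears in Schaul et al. (2013), Levy et al. (2021) and Gong et al. (2025). Inner-product tests for changing a hyperparameter go back to Pflug (1983). The closest upper bound is OptMuon (Yuan, 2026), which adapts the momentum and attains $\widetilde{\mathcal O}(T^{-1/2}+\sqrt\sigma\,T^{-1/4})$ in the Frobenius norm. OptMuon does not need the horizon, whereas FOMO does. FOMO removes the logarithms, which is essential for separating feedback from schedules, and has the optimal dimension dependence in spectral geometry. One can also adapt by comparing many runs (Attia and Koren, 2024). Our question concerns one run with one momentum buffer.

### 1.2 Contributions and Organization

The main result, Theorem 1, is the table above. It rests on the exact worst-case rate at each constant momentum (Theorem 2), matching bounds over all schedules (Theorem 3), and the analysis of FOMO (Theorem 4). Theorem 5 shows that, at fixed momentum, the design principle works only in Euclidean geometry.

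Section 2 defines the methods, Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in Appendices A–F.

## 2 Scaled Orthogonalized Momentum and a New Algorithm: FOMO

We minimize $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$ and write $r=\min\{m,n\}$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\operatorname{Orth}(0)=0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Our assumptions are those of Zhang, Liu and Schaeffer (2026), with the batch size absorbed into $\sigma$.

**Assumption 1.** For all $\Theta,\Theta'$, we have $\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|_*\le L\|\Theta-\Theta'\|_2$. Also, $\mathcal L(\Theta_0)-\inf\mathcal L\le\Delta$.

**Assumption 2.** The stochastic gradient is $G_t=g_t+\xi_t$, where $g_t=\nabla\mathcal L(\Theta_{t-1})$. Conditionally on the past, $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|_F^2\le\sigma^2$.

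We study methods of the form

$$M_t=(1-\theta_t)M_{t-1}+\theta_tG_t,\qquad O_t=\operatorname{Orth}(M_t),\qquad \Theta_t=\Theta_{t-1}-O_tD_t.\tag{1}$$

Here $\theta_1=1$, $\theta_t\in[0,1]$, and $D_t$ is diagonal with nonnegative entries. No clamping is imposed.

A scaling rule is *deterministic* if $D_t$ is a function of the gradients and loss values seen so far. It is *norm-based* if $D_t$ is a function of $t$ and of the following data for $\tau\le t$:

- the singular values, row norms and column norms of $G_\tau$, $M_\tau$ and $O_\tau$;
- the losses $\mathcal L(\Theta_{\tau-1})$ and the observed slopes $\langle O_{\tau-1},G_\tau\rangle$.

The scalings of NAMO, NAMO-D and AdaGO are norm-based. So is that of NorMuon, after transposition.

We distinguish three kinds of momentum.

- *Constant:* $\theta_t=(1-\mu)/(1-\mu^t)$, so that $M_t$ is the usual bias-corrected average.
- *Scheduled:* $(\theta_t)$ is any nonrandom sequence.
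- *Feedback:* $\theta_t$ is a function of the norm-based data up to time $t-1$.

Define

$$\operatorname{err}(\sigma)=\sup\ \mathbb E\min_{t\le T}\|g_t\|_*,\qquad \mathcal R(\sigma)=\sqrt{\frac{L\Delta}{T}}+\Big(\frac{r\sigma^2L\Delta}{T}\Big)^{1/4},$$

where the supremum is over instances satisfying Assumptions 1–2. The benchmark $\mathcal R(\sigma)$ is the rate of noise-tuned Muon. The *price* of a class of methods is

$$\inf_{\text{method}}\ \sup_{\sigma:\ r\sigma^2\le L\Delta}\ \frac{\operatorname{err}(\sigma)}{\mathcal R(\sigma)}.$$

The method may depend on $L,\Delta,T,m,n$, but not on $\sigma$.

Our feedback method runs Muon with a memory $h$. The buffer $B_{t-1}$ predicts the slope $\langle O_{t-1},B_{t-1}\rangle$, and the next gradient reveals the slope $\langle O_{t-1},G_t\rangle$. When the accumulated shortfall exceeds an allowance, the memory doubles.

> **Algorithm 1. FOMO: Feedback Orthogonalized MOmentum**
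>
> **Require:** $\eta,\epsilon>0$. Initialize $h=1$, $A=-\epsilon$ and $B_0=O_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $G_t$ and set $A\leftarrow A+\langle O_{t-1},B_{t-1}-G_t\rangle-\epsilon\sqrt h$.
> 2. If $A\le0$, set $B_t=(1-1/h)B_{t-1}+G_t/h$ and $s_t=\eta/\sqrt h$.
> 3. Otherwise set $h\leftarrow2h$, then $A\leftarrow-\epsilon h^{3/2}$, $B_t=0$ and $s_t=0$.
> 4. Set $O_t=\operatorname{Orth}(B_t)$ and $\Theta_t=\Theta_{t-1}-s_tO_t$.
>
> **Return** $\Theta_{\rm out}=\Theta_{t-1}$, with $t$ drawn with probability proportional to $s_t$.

After bias correction, FOMO has the form (1) with a norm-based scaling and with $\theta_t=1$ after each doubling. Beyond Muon, it needs one inner product per step and keeps $O_{t-1}$ until the next gradient arrives.

## 3 Convergence Analysis

**Theorem 1 (The price of noise adaptation).** *Let $r\ge8$ and $T\ge2^{18}$. Among methods (1) with norm-based scaling, the price is $\asymp T^{1/8}$ for constant momentum, $\asymp(\log T)^{1/4}$ for scheduled momentum, and $\lesssim1$ for feedback momentum.*

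The three claims are established in Sections 3.1–3.3.

### 3.1 Analysis of constant momentum

**Theorem 2 (No scaling improves the worst case).** *Let $r\ge8$ and $\mu\in[0,1)$. Every deterministic scaling rule, even one that knows $\sigma$, satisfies*

$$\operatorname{err}(\sigma)\gtrsim\min\left\{\sqrt{L\Delta},\ \sqrt{\frac{L\Delta}{(1-\mu)T+\log 3T}}+\sigma\sqrt{r(1-\mu)}\right\}.\tag{2}$$

*If $(1-\mu)T\ge\log3T$, Muon with the constant stepsize $\sqrt{(1-\mu)\Delta/(LT)}$ attains this bound up to a constant. The noise term of (2) also holds for randomized rules. If $r\ge16\log2T$, it holds with i.i.d. additive noise.*

**Proof sketch.** We build a loss whose gradient turns toward the direction perpendicular to the momentum whenever the iterate moves. Descent then has to be paid for by forgetting old gradients or by growth of the buffer, and the buffer is bounded. For the second term, we choose noise that keeps $O_tD_t$ orthogonal to the gradient. See Appendices B and C. ∎

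If $1-\mu\ge T^{-1/4}$, then (2) with $r\sigma^2=L\Delta$ gives a loss of order at least $T^{1/8}$. Otherwise $\sigma=0$ gives the same loss. Muon with $1-\mu=T^{-1/4}$ attains it. This proves the first claim of Theorem 1.

In particular, no tuning of NAMO or NAMO-D has both the rate $T^{-1/2}$ without noise and the rate $T^{-1/4}$ with noise. For fixed $r$, the same holds in the Frobenius norm.

### 3.2 Analysis of scheduled momentum

A schedule can try many memories in turn and leave the scaling to decide when to move. This removes the polynomial loss, but not all of the loss.

**Theorem 3 (No schedule is noise-adaptive).** *Let $r\ge8$ and $T\ge2^{18}$.*

*(a) For every schedule there is a $\sigma$ with $r\sigma^2\le L\Delta$ such that every norm-based rule, even one that knows $\sigma$, has $\operatorname{err}(\sigma)\gtrsim(\log T)^{1/4}\mathcal R(\sigma)$.*

*(b) One schedule and one norm-based rule give $\operatorname{err}(\sigma)\lesssim(\log T)^{1/4}\mathcal R(\sigma)$ for all such $\sigma$.*

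**Proof sketch.** We combine the two obstructions in one instance. At a given noise level, an iteration is useful only if the buffer has small variance, and it then contributes descent of order $\theta_t$. An inequality valid for all schedules shows that about $\log T$ noise levels must share one budget of order $T$. See Appendix D. ∎

### 3.3 Analysis of FOMO

Let $|\cdot|$ be any inner-product norm on $\mathbb R^{m\times n}$ with $\|\cdot\|_*\le|\cdot|$. Suppose that $\mathbb E|\xi_t|^2\le\varsigma^2$ conditionally on the past. Assumption 2 gives this with $|\cdot|=\sqrt r\|\cdot\|_F$ and $\varsigma=\sigma\sqrt r$. The algorithm knows neither $|\cdot|$ nor $\varsigma$.

**Theorem 4 (FOMO).** *Under Assumptions 1–2, take any $\eta,\epsilon>0$. Put $\kappa=\max\{1,4L\eta/\epsilon\}$ and $h_*=\max\{\kappa,\sqrt\kappa\,\varsigma/\epsilon\}$. If $h_*\le T$, then*

$$\mathbb E\|\nabla\mathcal L(\Theta_{\rm out})\|_*\lesssim\Big(\frac{\Delta}{\eta T}+L\eta+\epsilon\Big)\sqrt{h_*}+\varsigma\,h_*^{1/4}\sqrt{\frac{\log2T}{T}}.\tag{3}$$

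*In particular, if $\epsilon=4L\eta=\sqrt{L\Delta/T}$, then $\mathbb E\|\nabla\mathcal L(\Theta_{\rm out})\|_*\lesssim\mathcal R(\sigma)$ for every $\sigma$ with $r\sigma^2\le T^{1/4}L\Delta$.*

**Proof sketch.** The shortfall is bounded by the tracking error of any shorter memory, so $h$ rarely grows far beyond $h_*$. While the test passes, the buffer norms are paid for by actual descent. Summation by parts transfers this bound to the gradients. See Appendix E. ∎

This completes Theorem 1. Two further consequences follow from (3).

- With $\eta=\epsilon=T^{-1/2}$, FOMO uses no problem parameter. For large $T$ it has the rate $\mathcal O(T^{-1/2}+\sqrt\varsigma\,T^{-1/4})$, with a constant depending only on $L$ and $\Delta$.
- If column $j$ has noise variance at most $\sigma_j^2$, take $|X|^2=(\sum_j\sigma_j)\sum_j\|X_{:j}\|^2/\sigma_j$. Then $\varsigma=\sum_j\sigma_j$, so FOMO benefits from uneven noise across neurons without a diagonal scaling.

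### 3.4 Analysis of general norms

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $u(M)$ maximize $\langle u,M\rangle$ over its unit ball. Consider the iteration $x_t=x_{t-1}-s_tu(M_t)$ with $s_t\ge0$. Read Assumption 1 and $\operatorname{err}$ with this norm and its dual.

**Theorem 5 (Stepsizes suffice only in Euclidean geometry).** *Fix $d\ge3$, a constant momentum $\mu\in[0,1)$, and $L,\Delta,\sigma>0$. There are stepsize rules with $\operatorname{err}(\sigma)\to0$ as $T\to\infty$ if and only if $\|\cdot\|$ comes from an inner product. Otherwise every rule, randomized or not, has*

$$\operatorname{err}(\sigma)\ge\min\{\sqrt{L\Delta},\ c\,\sigma\sqrt{1-\mu}\},$$

*where $c>0$ depends only on the norm.*

**Proof sketch.** In a non-Euclidean norm, some gradient is an average of vectors none of which yields a descent direction. Unbiased noise can keep the momentum on these vectors forever. See Appendix F. ∎

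## 4 Conclusions and Future Work

Among norm-based methods of the form (1), optimal noise adaptation requires feedback into the momentum, and one scalar test provides it. These are worst-case statements. They do not contradict the gains reported for NAMO on language models, and FOMO has not been tested experimentally.

The lower bounds assume exact orthogonalization, nonnegative scalings and a single buffer, with no Nesterov correction or weight decay. The noiseless term of Theorem 2 is proved for deterministic rules. Theorem 3(a) is proved for norm-based rules, with bounded, conditionally symmetric noise that depends on the past. Whether these two bounds extend to randomized rules remains open, as does the price of a general time-invariant gradient filter.

## Appendix A. Useful Lemmata

We use two standard consequences of Assumption 1. The first-order Taylor error is at most $\frac L2\|\Theta-\Theta'\|_2^2$ in absolute value, and $\|\nabla\mathcal L\|_*^2\le2L(\mathcal L-\inf\mathcal L)$.

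**Lemma 6** (Drori and Shamir, 2020, Theorem 7; see Abbaszadehpeivasti et al., 2021, Theorem 1). *Suppose finitely many triples $(x_i,d_i,f_i)$ in a Euclidean space satisfy*

$$\tfrac1{2\Lambda}|d_i-d_j|^2-\tfrac\Lambda4\big|x_i-x_j-\tfrac1\Lambda(d_i-d_j)\big|^2\le f_i-f_j-\langle d_j,x_i-x_j\rangle\quad\text{for all }i,j.$$

*Then some $f$ with $\Lambda$-Lipschitz gradient has $f(x_i)=f_i$, $\nabla f(x_i)=d_i$ and $\min f=\min_i(f_i-|d_i|^2/(2\Lambda))$.*

Since $\frac1{16}-\frac{49}{32}<-1$, the hypothesis holds with $\Lambda=8$ whenever

$$|d_i-d_j|\le|x_i-x_j|,\qquad|f_i-f_j-\langle d_j,x_i-x_j\rangle|\le|x_i-x_j|^2.\tag{4}$$

The lower bounds use the following matrices. Identify $\mathbb R^2$ with $\mathbb C$ and write $\hat a=a/|a|$. Let $C_a$ and $\bar C_z$ be the real matrices of $y\mapsto ay$ and $y\mapsto z\bar y$. Put $q=4\lfloor r/8\rfloor\ge r/4$ and

$$S(a,z)=\begin{pmatrix}C_a&\bar C_z\\ \bar C_z&C_a\end{pmatrix}\otimes I_{q/4},\qquad K(a,z,c)=\frac1{\sqrt2}\begin{pmatrix}S(a,z)&S(a,z)\\ cI_q&-cI_q\end{pmatrix},$$

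where $K$ is padded with zeros to size $m\times n$. Define the linear map $\pi:\mathbb R^{m\times n}\to\mathbb C\times\mathbb R$ by $\langle\Theta,K(a,0,c)\rangle=q\langle\pi(\Theta),(a,c)\rangle$.

**Lemma 7.**

*(a) The singular values, row norms and column norms of $K(a,z,c)$ depend only on $|a|,|z|,|c|$. Also, $\langle K(a,z,c),K(a',z',c')\rangle=q(\langle a,a'\rangle+\langle z,z'\rangle+cc')$.*

*(b) $\|K(a,0,c)\|_*=q(|a|+|c|)$. Hence both components of $\pi(\Theta)$ have modulus at most $\|\Theta\|_2$.*

*(c) For diagonal $D$, we have $\pi(K(a,z,c)D)=\bar d\,(a,c)$, where $\bar d$ is the mean of the first $2q$ diagonal entries of $D$.*

*(d) For $a\ne0$, we have $\operatorname{Orth}K(a,z,c)=K(\lambda\hat a,(1-\lambda)\hat z,\operatorname{sign}c)$. Here $\lambda=1,\frac12,0$ when $|a|>|z|$, $|a|=|z|$, $|a|<|z|$, respectively.*

*Proof.* The matrix $K$ is $\operatorname{diag}(S,cI)$ times an orthogonal matrix. The matrices $S(\hat a,0)$ and $S(0,\hat z)$ are orthogonal, and

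$$S(\hat a,0)^TS(a,z)=|a|I+S(0,\bar az/|a|),\qquad S(0,\hat z)^TS(a,z)=|z|I+S(0,\hat z\bar a).$$

Each $S(0,\zeta)$ is symmetric, with eigenvalues $\pm|\zeta|$ of equal multiplicity. So $S(a,z)$ has singular values $|a|+|z|$ and $\big||a|-|z|\big|$. This gives (b), and it gives (d) when $|a|\ne|z|$. When $|a|=|z|$, all nonzero singular values of $S$ equal $2|a|$, so $\operatorname{Orth}S=S/(2|a|)$.

The nonzero rows of $K$ have norm $\sqrt{|a|^2+|z|^2}$ or $|c|$. For $j\le2q$, the $j$th columns of $K(a,z,c)$ and $K(a',z',c')$ have inner product $\frac12(\langle a,a'\rangle+\langle z,z'\rangle+cc')$. This gives (a) and (c). ∎

For a schedule, define $w_1=1$ and $w_t=(1-\theta_t)^2w_{t-1}+\theta_t^2$. This is the sum of the squared weights in $M_t$.

**Lemma 8.** *Every schedule satisfies $\sum_{t\le T}\theta_t/w_t\le2T$.*

*Proof.* For $t\ge2$ and $\theta_t<1$, substitute $1/w_{t-1}=(1-\theta_t)^2/(w_t-\theta_t^2)$ to get

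$$1+\frac1{w_{t-1}}-\frac1{w_t}=\frac{(\theta_t-w_t)^2}{w_t(w_t-\theta_t^2)}\ge\Big(\frac{\theta_t}{w_t}-1\Big)^2.$$

The outer inequality also holds for $\theta_t=1$, since then $w_t=1$. Summing gives $\sum_t(\theta_t/w_t-1)^2\le T$. The claim follows by Cauchy–Schwarz. ∎

The remaining lemmata serve the upper bounds, with $|\cdot|$ and $\varsigma$ as in Section 3.3. For real $h\ge1$, let $\mu_h=1-1/h$ and

$$B^h_j=\frac1h\sum_{l\le j}\mu_h^{j-l}G_l,\qquad e^h_j=\frac1h\sum_{l\le j}\mu_h^{j-l}\xi_l.$$

**Lemma 9.** *If every step has spectral norm at most $s$, then*

$$\Big\|\frac{B_j^h-e^h_j}{1-\mu_h^j}-g_{j+1}\Big\|_*\le Ls\min\{j,h\},\qquad\frac{\mathbb E|e_j^h|}{1-\mu_h^j}\le\varsigma\sqrt{\frac1j+\frac1h}.$$

*Proof.* The normalized weights form a geometric law of mean $h$ on the lag $j+1-l$, conditioned to be at most $j$. Its mean is at most $\min\{j,h\}$, which gives the first bound. The sum of its squared weights is at most the largest weight. That weight is at most $1/j+1/h$, because $\mu_h^j\le(1+j/h)^{-1}$. ∎

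The next lemma is a be-the-leader inequality (Kalai and Vempala, 2005) in the multiplier form of Zames and Falb (1968).

**Lemma 10.** *Let $1\le P\le h$ and $O_j=\operatorname{Orth}(B_j^h)$. Then $\sum_{j\le i}\langle O_j,B^h_j\rangle\le\sum_{j\le i}\langle O_j,B_j^P\rangle$ for every $i$.*

*Proof.* Substituting $G_l=h(B^h_l-\mu_hB^h_{l-1})$ gives

$$B_j^P=\frac hP\Big[B_j^h-\Big(\frac1P-\frac1h\Big)\sum_{l<j}\mu_P^{j-1-l}B_l^h\Big].$$

Pair this with $O_j$ and use $\langle O_j,B_l^h\rangle\le\|B_l^h\|_*$, which is an equality for $l=j$. After summing over $j$, each $\|B_l^h\|_*$ has coefficient at least $\frac hP[1-(\frac1P-\frac1h)P]=1$. ∎

**Lemma 11.** *Let $X_j$ be a martingale in a Euclidean space with $X_0=0$ and $\mathbb E|X_j-X_{j-1}|^2\le\varsigma^2$. Put $X^*_j=\max_{i\le j}|X_i|$. For $P\ge1$,*

$$\mathbb E\sup_j\frac{X_j^*}{P+j}\lesssim\frac{\varsigma}{\sqrt P},\qquad\mathbb E\max_{1\le j\le T}\frac{(X_j^*)^2}{j}\lesssim\varsigma^2\log2T,\qquad\mathbb E\sup_i\frac{\sum_{j<i}|e^P_j|}{P+i}\lesssim\frac{\varsigma}{\sqrt P}.$$

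*Proof.* Doob's inequality gives $\mathbb E(X_j^*)^2\le4\varsigma^2j$. Summing over dyadic ranges of $j/P$, and of $j$, gives the first two bounds.

For the third, assume $\varsigma>0$. Let $a=\varsigma/\sqrt P$ and $\psi_j=\sqrt{a^2+|e_j^P|^2}$. The map $e\mapsto\sqrt{a^2+|e|^2}$ is convex and 1-Lipschitz, with Hessian at most $1/a$. Hence

$$\mathbb E_{j-1}\psi_j\le\mu_P\psi_{j-1}+\frac{3a}{2P}.$$

The martingale differences $d_j=P(\psi_j-\mathbb E_{j-1}\psi_j)$ have variance at most $\varsigma^2$. Rearranging and summing gives $\sum_{j<i}\psi_j\le Pa+\frac32ai+\sum_{j\le i}d_j$. Now apply the first bound. ∎

## Appendix B. The Hard Instance

In all lower bounds we translate the starting point to zero.

**Proposition 12.** *Fix $r\ge8$, a schedule, $\gamma>0$ and $\beta\ge0$. Fix a rule that is deterministic if $\beta=0$ and norm-based if $\beta>0$. There is an instance with smoothness constant $L$ and $r\sigma^2=4\beta^2\gamma^2$ such that $\|g_t\|_*\ge\gamma$ for all $t\le T$ almost surely, and*

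$$\mathcal L(0)-\inf\mathcal L\le\frac{16\gamma^2}{L}\Big(2+\sum_{t\le T}p_t\Big).$$

*Here $p_t\in[0,1]$, and there are numbers $\rho_t\in(0,1]$ with $\rho_1=1$ such that*

$$p_t=0\quad\text{if }\rho_t<\beta\sqrt{w_t},\tag{5}$$

$$\sum_{t=i}^jp_t\le1+\log\frac1{\rho_i}+\sum_{t=i+1}^j\log\frac1{1-\theta_t}\quad\text{for all }i\le j.\tag{6}$$

*Proof.* **Step 1: The noise.** Let $z_0=0$, with the convention $\hat0=1$. Using independent fair signs, set

$$\zeta_t=\pm\beta\,\mathrm i\,\hat z_{t-1},\qquad z_t=(1-\theta_t)z_{t-1}+\theta_t\zeta_t,\qquad\xi_t=\frac\gamma qK(0,\zeta_t,0).$$

Since $\zeta_t\perp z_{t-1}$, we have $|z_t|=\beta\sqrt{w_t}$ for every choice of signs. The noise has conditional mean zero, and $\|\xi_t\|_F^2=\beta^2\gamma^2/q\le\sigma^2$.

**Step 2: The trajectory.** Put $\delta=1/T$ and $\ell=16\gamma/L$. We define unit vectors $v_t\in\mathbb C$ and values $f_t$ recursively, starting from $v_1=1$ and $f_0=0$. At time $t$, report the loss $\gamma\ell f_{t-1}$ and the gradient $G_t=\frac\gamma qK(v_t,\zeta_t,\delta)$.

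Then $M_t=\frac\gamma qK(a_t,z_t,\delta)$, where $a_t=(1-\theta_t)a_{t-1}+\theta_tv_t$. Let $\rho_t=|a_t|\le1$ and $x_t=\pi(\Theta_t)/\ell$. By Lemma 7(c,d),

$$x_t=x_{t-1}-s_t(\lambda_t\hat a_t,\,1),\tag{7}$$

where $s_t\ge0$ is determined by $D_t$, and $\lambda_t=0$ if $\rho_t<\beta\sqrt{w_t}$.

Write $v_t=e^{\mathrm i\phi_t}\hat a_t$, so that $\phi_1=0$. Given $\phi_t\in[0,\pi/2]$, set

$$\phi_t'=\min\{\pi/2,\ \phi_t+\lambda_ts_t\},\qquad v_{t+1}=e^{\mathrm i\phi'_t}\hat a_t,$$

$$p_t=\sin\phi_t'-\sin\phi_t,\qquad f_t=f_{t-1}-p_t-\delta\min\{s_t,1\}.$$

The vector $a_{t+1}$ is a convex combination of $a_t$ and $v_{t+1}$, which meet at an angle of at most $\pi/2$. So $a_{t+1}\ne0$ and $\phi_{t+1}\in[0,\pi/2]$, and the recursion continues. Property (5) is immediate.

By Lemma 7(a) and $\zeta_t\perp z_{t-1}$, the norm-based data do not depend on the random signs. By induction, neither do $D_t$, $x_t$, $v_t$ and $f_t$.

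**Step 3: Bounding the descent.** Let $c_t=(1-\theta_{t+1})\rho_t/\rho_{t+1}$. Since $\langle a_t,v_{t+1}\rangle\ge0$, we have $c_t\le1$. Taking the component of $a_{t+1}$ perpendicular to $v_{t+1}$ gives $\sin\phi_{t+1}=c_t\sin\phi_t'$. Therefore

$$\sum_{t=i}^jp_t\le1+\sum_{t=i}^{j-1}(\sin\phi'_t-\sin\phi_{t+1})\le1+\sum_{t=i}^{j-1}(1-c_t)\le1+\sum_{t=i}^{j-1}\log\frac1{c_t}.$$

The terms $\log(\rho_{t+1}/\rho_t)$ telescope, and $\rho_j\le1$. This proves (6).

**Step 4: Interpolation.** We check (4) for the triples $(x_t,d_t,f_t)$, $0\le t\le T$, where $d_t=(v_{t+1},\delta)$.

Let $y$ be the polygonal path traced by the first component of $x_t$. At distance $\varrho$ along its $t$th segment, put $v=e^{\mathrm i\min\{\pi/2,\phi_t+\varrho\}}\hat a_t$. Then $v$ is continuous and 1-Lipschitz in arclength. On the $t$th segment it runs from $v_t$ to $v_{t+1}$, and $\int\langle v,dy\rangle=-p_t$.

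Fix $i<j$ and let $\bar s=\sum_{i<t\le j}s_t$. The second component of (7) gives $|x_i-x_j|\ge\bar s$. The path $y$ has length at most $\bar s$ between these times, so $|d_i-d_j|\le\bar s$. For $d=d_i$ and for $d=d_j$,

$$|f_j-f_i-\langle d,x_j-x_i\rangle|\le\frac{\bar s^2}2+\delta\sum_{i<t\le j}(s_t-1)_+\le\bar s^2,$$

where we used $(s-1)_+\le s^2/4$. Thus (4) holds.

Lemma 6 gives an interpolant $f$ with 8-Lipschitz gradient and $f(0)-\min f\le\sum_tp_t+1+\frac18$. Set

$$\mathcal L(\Theta)=\gamma\ell\,f(\pi(\Theta)/\ell).$$

This function is nonrandom. Where $\nabla f=(a,c)$, its gradient is $\frac\gamma qK(a,0,c)$, so it reproduces the run of Step 2. By Lemma 7(b), its smoothness constant is at most $\sqrt2\cdot8\cdot\sqrt2\,\gamma/\ell=L$, and $\|g_t\|_*=\gamma(1+\delta)$. ∎

## Appendix C. Proof of Theorem 2

**Step 1: The noiseless term.** Apply Proposition 12 with $\beta=0$. For $\mu\ge\frac12$,

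$$\prod_{t=2}^T(1-\theta_t)=\frac{\mu^{T-1}(1-\mu)}{1-\mu^T}\ge\frac{\mu^T}T.$$

So (6) gives $\sum_tp_t\le1+\log T+2(1-\mu)T$. For $\mu<\frac12$, the same bound follows from $p_t\le1$. The initial gap is therefore at most $\Delta$ if we choose

$$\gamma^2=\frac{L\Delta}{16\,(3+\log T+2(1-\mu)T)}.$$

**Step 2: The noise term.** Let $\gamma=\min\{\sqrt{L\Delta},\sigma\sqrt{r(1-\mu)}/16\}$, and let $\varphi:\mathbb R\to\mathbb R$ satisfy

$$\varphi'(x)=\min\{\gamma,(\gamma+Lx)_+\}.\tag{8}$$

Put $\mathcal L(\Theta)=\varphi(\langle\Theta,K(1,0,0)\rangle/q)$. This satisfies Assumption 1, with initial gap $\gamma^2/(2L)$. Use the noise of Appendix B with $\beta=2/\sqrt{1-\mu}$. Its variance is at most $\sigma^2$.

For constant momentum,

$$w_t=\frac{(1-\mu)(1+\mu^t)}{(1+\mu)(1-\mu^t)}\ge\frac{1-\mu}2,$$

so $|z_t|>1$. Inductively, $M_t=\frac\gamma qK(1,z_t,0)$ and $O_t=K(0,\hat z_t,0)$. By Lemma 7(c), the argument of $\varphi$ stays at zero whatever $D_t$ is. Hence $\|g_t\|_*=\gamma$ for all $t$. Together with Step 1, this proves (2).

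**Step 3: Independent noise.** Suppose $r\ge16\log2T$. Let $k>r/2$ be the largest power of two not exceeding $r$. Let $H$ be a $k\times k$ orthogonal Hadamard matrix, and work in the leading $k\times k$ block. With $\gamma$ and $\varphi$ as in Step 2, take

$$\mathcal L(\Theta)=\varphi(\operatorname{Tr}\Theta/k),\qquad\xi_t=\frac{2\gamma}kH\operatorname{diag}(b_{t,i}/p-1)H^T,$$

where the $b_{t,i}$ are i.i.d. Bernoulli variables with mean $p=(1-\mu)/32$. The variance is at most $4\gamma^2/(kp)\le\sigma^2$.

Let $Y_{t,i}$ be the bias-corrected moving average of $b_{t,i}/p$. While the trace stays nonnegative, $M_t=\frac\gamma kH\operatorname{diag}(2Y_{t,i}-1)H^T$.

The last $\lceil3/(1-\mu)\rceil$ draws contain a one with probability at most $\frac18$. Older draws contribute at most $e^{-3}$ to $\mathbb EY_{t,i}$. By Markov's inequality,

$$\mathbb P(Y_{t,i}\ge\tfrac12)\le\tfrac18+2e^{-3}<\tfrac14.$$

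By Hoeffding's inequality, with probability at least $1-Te^{-k/8}\ge\frac12$, at most $k/2$ indices have $Y_{t,i}\ge\frac12$ at each time $t\le T$. Each diagonal entry of $O_t$ in the block is the mean of $\operatorname{sign}(2Y_{t,i}-1)$ over $i$, which is then nonpositive. On this event the trace never decreases, and $\|g_t\|_*=\gamma$ throughout.

**Step 4: The upper bound.** This is the standard argument. Let $D_t=sI$ and $h=1/(1-\mu)\le T$. We have $\langle O_t,g_t\rangle\ge\|g_t\|_*-2\|M_t-g_t\|_*$. Lemma 9 gives

$$\mathbb E\|M_t-g_t\|_*\le2Lsh+\sigma\sqrt{r(1/t+1/h)}.$$

Summing the descent inequality yields

$$\frac1T\sum_t\mathbb E\|g_t\|_*\lesssim\frac\Delta{sT}+Lsh+\sigma\sqrt{r/h}.$$

Take $s=\sqrt{\Delta/(LhT)}$, and note that $\|g_1\|_*\le\sqrt{2L\Delta}$. ∎

## Appendix D. Proof of Theorem 3

**Step 1: Descent at one noise level.** Let $\beta\ge8$, and define

$$I_\beta=\{t\le T:\beta^2w_t\le9\},\qquad P_\beta=2\sum_{t\in I_\beta}\theta_t.$$

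We claim that the numbers in Proposition 12 satisfy $\sum_tp_t\le P_\beta$.

By (5), $p_t=0$ outside $I_\beta$. Consider a maximal interval $[i_0,j]$ of $I_\beta$. Since $w_1=1$, we have $i_0\ge2$ and $\beta\sqrt{w_{i_0-1}}>3$. Let $i$ be the first index in the interval with $p_i>0$, if there is one. By (5) and $w_t\ge(1-\theta_t)^2w_{t-1}$,

$$\rho_i\ge\beta\sqrt{w_i}\ge3\prod_{t=i_0}^i(1-\theta_t).$$

On $I_\beta$ we have $\theta_t\le\sqrt{w_t}\le\frac38$. So (6) gives

$$\sum_{t=i_0}^jp_t\le1-\log3+\sum_{t=i_0}^j\log\frac1{1-\theta_t}\le2\sum_{t=i_0}^j\theta_t.$$

Summing over the intervals proves the claim.

**Step 2: Choosing the noise level.** Let $J=\lfloor\frac16\log_2T\rfloor-2\ge1$, and let $\beta$ range over $2^3,\dots,2^{J+2}$. For each $t$, the values $\beta^2\le9/w_t$ sum to at most $12/w_t$. By Lemma 8,

$$\sum_\beta\beta^2P_\beta\le24\sum_t\frac{\theta_t}{w_t}\le48T.$$

Hence some $\beta$, depending only on the schedule, has $P_\beta\le48T/(J\beta^2)$. Since $J\beta^4\le T$, also $2+P_\beta\le50T/(J\beta^2)$.

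Apply Proposition 12 with this $\beta$ and with $\gamma^2=L\Delta J\beta^2/(800T)$. The initial gap is at most $\Delta$, and

$$r\sigma^2=\frac{L\Delta J\beta^4}{200T}\le L\Delta,\qquad\mathcal R(\sigma)\le2\beta J^{1/4}\sqrt{\frac{L\Delta}T}.$$

Thus $\operatorname{err}(\sigma)\ge\gamma\ge J^{1/4}\mathcal R(\sigma)/57$. This proves (a).

**Step 3: An upper bound for any schedule.** Write $\vartheta_t=\theta_{t+1}$ and take $D_t=\frac{\vartheta_t\|M_t\|_*}{4L}I$. Split $M_t=g_t+b_t+e_t$, where $e_t=(1-\theta_t)e_{t-1}+\theta_t\xi_t$. Then $b_1=0$ and $\mathbb E\|e_t\|_*^2\le r\sigma^2w_t$.

Smoothness gives $\|b_{t+1}\|_*\le(1-\vartheta_t)\|b_t\|_*+\vartheta_t\|M_t\|_*/4$. Square this using convexity, and sum over $t\le\tau$. Summing $w_{t+1}\le(1-\vartheta_t)w_t+\vartheta_t^2$ as well, we get

$$\sum_{t\le\tau}\vartheta_t\|b_t\|_*^2\le\frac1{16}\sum_{t\le\tau}\vartheta_t\|M_t\|_*^2,\qquad\sum_{t\le\tau}\vartheta_tw_t\le1+\sum_{t\le\tau}\vartheta_t^2.$$

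The descent inequality and Young's inequality give

$$4L\big(\mathcal L(\Theta_{t-1})-\mathcal L(\Theta_t)\big)\ge\vartheta_t\big(\tfrac38\|M_t\|_*^2-\|b_t\|_*^2-\|e_t\|_*^2\big).$$

Combining these bounds with $g_t=M_t-b_t-e_t$ yields

$$\sum_{t\le\tau}\vartheta_t\,\mathbb E\|g_t\|_*^2\lesssim L\Delta+r\sigma^2\Big(1+\sum_{t\le\tau}\vartheta_t^2\Big).$$

If $\vartheta_t$ is nondecreasing and $r\sigma^2\le L\Delta$, it follows that for every $\tau\le T$,

$$\operatorname{err}(\sigma)^2\lesssim\frac{L\Delta}{\sum_{t\le\tau}\vartheta_t}+r\sigma^2\vartheta_\tau.\tag{9}$$

**Step 4: The schedule.** Now let $J=\lceil\log_2T\rceil$. Let $\vartheta_t$ take each of the values $2^{-J},\dots,2^{-1}$ for $\lfloor T/(2J)\rfloor$ steps, and the value 1 afterwards.

If $r\sigma^2\le JL\Delta/T$, use (9) with $\tau=T$. Otherwise, let $\tau$ end a phase whose value is within a factor two of $\sqrt{JL\Delta/(Tr\sigma^2)}\in[T^{-1/2},1]$. In both cases

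$$\operatorname{err}(\sigma)^2\lesssim\frac{L\Delta}T+\sqrt{\frac{Jr\sigma^2L\Delta}T}.$$

This proves (b). ∎

## Appendix E. Proof of Theorem 4

Stage $k$ consists of the queries made with $h=2^k$, including the query that triggers the next doubling. Within a stage, number the queries $j=1,2,\dots$ and write $s=\eta/\sqrt h$. Let $N$ be the number of queries that pass the test. The first query always passes, because $O_0=0$.

Set $\xi_j=0$ after the stage ends. Whether query $j$ belongs to the stage is known before it is made. So the $\xi_j$ remain martingale differences, conditionally on the start of the stage.

Let $\Xi_i=\sum_{j\le i}\langle O_{j-1},\xi_j\rangle$. Query $i$ passes exactly when

$$\sum_{j<i}\langle O_j,B_j-g_{j+1}\rangle-\Xi_i\le\epsilon\sqrt h\,(h+i).\tag{10}$$

**Step 1: Bounding the memory.** Suppose $h\ge\kappa$ and let $P=h/\kappa$. Since $\langle O_j,B_j\rangle\ge0$, Lemma 9 gives

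$$-\langle O_j,g_{j+1}\rangle\le Lsj+\frac{|e^h_j|}{1-\mu_h^j}.$$

Apply Lemma 9 again with memory $P$, and use $j\mu_P^j\le P$:

$$\langle O_j,B_j^P-g_{j+1}\rangle\le LsP+|e^P_j|-\mu_P^j\langle O_j,g_{j+1}\rangle\le2LsP+|e_j^P|+\frac{\mu_P^j|e_j^h|}{1-\mu_h^j}.$$

By the choice of $\kappa$, we have $2LsP\le\epsilon\sqrt h/2$. Lemma 10 now shows that (10) can fail only if

$$\sup_i\frac1{h+i}\Big(\sum_{j<i}|e_j^P|+|\Xi_i|+\sum_{j\ge1}\frac{\mu_P^j|e_j^h|}{1-\mu_h^j}\Big)>\frac{\epsilon\sqrt h}2.$$

By Lemma 9, the last sum has mean at most $\varsigma\sum_j\mu_P^j\sqrt{1/j+1/P}\lesssim\varsigma\sqrt P$. By Lemma 11, the whole left side then has mean $\lesssim\varsigma/\sqrt P$.

Markov's inequality bounds the conditional probability of another doubling by $C\sqrt\kappa\,\varsigma/(\epsilon h)\le Ch_*/h$, for an absolute constant $C\ge1$. This is at most $\frac1{16}$ once $h\ge16Ch_*$. Hence the final memory $\bar h$ satisfies

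$$\mathbb E\,\bar h^{3/2}\lesssim h_*^{3/2}.\tag{11}$$

**Step 2: Descent within a stage.** Let $\Gamma$ be the maximum of $\|g_t\|_*$ over the whole run. Define

$$U_1=\operatorname{Orth}(g_1),\qquad U_j=\mu_hU_{j-1}+\tfrac1h\operatorname{Orth}(g_j).$$

These matrices are predictable and have spectral norm at most one. Put

$$\Upsilon_i=\sum_{j\le i}\langle U_j,\xi_j\rangle,\qquad W_i=\sum_{j\le i}\xi_j,\qquad V=\Xi_N^*+\Upsilon_N^*+W_N^*,$$

$$Q=\eta\epsilon(h+N)+L\eta^2N+\eta\sqrt h\,\Gamma+sV.$$

Let $\mathcal L_j$ be the loss after $j$ steps of the stage. Expanding around the new iterate gives

$$\mathcal L_j\le\mathcal L_{j-1}-s\langle O_j,g_{j+1}\rangle+Ls^2/2.$$

Fix $1\le i\le N$. Sum this over $j<i$ and use (10). Step $i$ itself raises the loss by at most $s\Gamma+Ls^2/2$. We obtain

$$\mathcal L_i+s\sum_{j<i}\|B_j\|_*\le\mathcal L_0+Q.\tag{12}$$

**Step 3: From buffers to gradients.** The numbers $\delta_j=\|g_j\|_*-\langle U_j,g_j\rangle$ satisfy $\delta_1=0$ and $\delta_j\le\mu_h(\delta_{j-1}+2Ls)$. Hence $\delta_j\le2Lsh$.

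Since $G_j=hB_j-(h-1)B_{j-1}$, summation by parts gives

$$\sum_{j\le N}\langle U_j,G_j\rangle=\sum_{j<N}\langle U_j+U_{j+1}-\operatorname{Orth}(g_{j+1}),B_j\rangle+h\langle U_N,B_N\rangle.$$

A second summation by parts gives $h|e_N^h|\le2W_N^*$, so $h\|B_N\|_*\le h\Gamma+2W^*_N$. Therefore

$$\sum_{j\le N}\|g_j\|_*\le3\sum_{j<N}\|B_j\|_*+2LshN+h\Gamma+2V.$$

Multiply by $s$ and use (12):

$$s\sum_{j\le N}\|g_j\|_*\le3(\mathcal L_0-\mathcal L_N)+5Q.\tag{13}$$

**Step 4: Summing over stages.** Write $N_k,V_k,Q_k$ for the quantities of stage $k$. All sums below are over nonempty stages. Let $\bar Q=\sum_kQ_k$.

By (12), the loss never exceeds $\mathcal L(\Theta_0)+\bar Q$. Hence $\Gamma^2\le2L(\Delta+\bar Q)$. The terms of $\bar Q$ that contain $\Gamma$ sum to at most

$$4\eta\sqrt{\bar h}\,\Gamma\le\tfrac12(\Delta+\bar Q)+16L\eta^2\bar h.$$

Absorb $\bar Q/2$ and sum (13) over the stages:

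$$\sum_{t\le T}s_t\|g_t\|_*\le3\Delta+5\bar Q\lesssim\Delta+\eta(\epsilon+L\eta)(T+\bar h)+\eta\sum_k2^{-k/2}V_k.$$

**Step 5: Deriving the rate.** Let $Z=\sum_ts_t$. Every doubling follows a passed test, so $Z\ge\eta T/(2\sqrt{\bar h})$.

Put $Y=\sum_k2^{-k/2}V_k^2/N_k$. Lemma 11 gives $\mathbb EY\lesssim\varsigma^2\log2T$, and Cauchy–Schwarz gives $\eta\sum_k2^{-k/2}V_k\le\sqrt{\eta ZY}$. Dividing the bound of Step 4 by $Z$ gives

$$\frac1Z\sum_ts_t\|g_t\|_*\lesssim\Big(\frac\Delta{\eta T}+L\eta+\epsilon\Big)\sqrt{\bar h}\Big(1+\frac{\bar h}T\Big)+\sqrt{\frac{Y\sqrt{\bar h}}T}.$$

Take expectations, using (11), $h_*\le T$ and Cauchy–Schwarz. This proves (3).

Finally, let $\epsilon=4L\eta=\sqrt{L\Delta/T}$ and $\varsigma=\sigma\sqrt r$. Then $\kappa=1$, and the first term of (3) is $\lesssim\epsilon\sqrt{h_*}\le\mathcal R(\sigma)$. Since $\varsigma\le\epsilon h_*$, the second term is at most

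$$\epsilon\sqrt{h_*}\cdot\sqrt{h_*^{3/2}\log(2T)/T}.$$

If $r\sigma^2\le T^{1/4}L\Delta$, then $h_*\le T^{5/8}$ and the last factor is bounded. ∎

## Appendix F. Proof of Theorem 5

Let $N$ be the dual norm. We use the Blaschke–James characterization (James, 1947). In dimension at least three, $N$ comes from an inner product if, for every $g\ne0$, there is a hyperplane through the origin all of whose points $M$ satisfy $N(M+tg)\ge N(M)$ for every $t\in\mathbb R$.

**Step 1: Euclidean norms.** The rule $s_t=\alpha(1-\mu^t)N(M_t)$ gives SGD with momentum in the given inner product. For all sufficiently small $\alpha$, its mean squared gradient norm is $\mathcal O(\Delta/(\alpha T)+L\alpha\sigma^2)$ (Liu, Gao and Yin, 2020). This tends to zero for $\alpha=T^{-1/2}$.

**Step 2: A gradient that averages useless vectors.** Suppose the norm is not Euclidean. Let $\Omega$ be the set where $N$ is differentiable. It has full measure and is invariant under nonzero scalings. On $\Omega$ we have $u=\nabla N$.

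For $g\ne0$, let $\mathcal K_g$ be the convex cone generated by $\{M\in\Omega:\langle g,u(M)\rangle\le0\}$. We claim that $g\in\mathcal K_g$ for some $g$.

Suppose not, and fix $g$. Then $\mathcal K_g\ne\mathbb R^d$, so $\mathcal K_g\subset\{M:\langle a,M\rangle\le0\}$ for some $a\ne0$. Thus $\langle g,\nabla N\rangle>0$ almost everywhere on $\{\langle a,M\rangle>0\}$. Since $N$ is Lipschitz, it is nondecreasing in the direction $g$ on the closure of this half-space.

We must have $\langle a,g\rangle>0$. Otherwise a ray $M-tg$, $t\ge0$, would stay in the half-space with $N$ bounded along it.

Hence $N(M+tg)\ge N(M)$ for $M\in a^\perp$ and $t\ge0$. Because $N$ is even, the same holds for $t<0$. As $g$ was arbitrary, $N$ is Euclidean, a contradiction.

After rescaling, we therefore have a vector $g$ with $N(g)=1$ and a finitely supported random vector $V\in\Omega$ such that

$$\mathbb EV=g,\qquad\langle g,u(V)\rangle\le0.$$

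Let $R$ bound the standard Euclidean length of $V$.

**Step 3: The instance.** Let $\gamma=\min\{\sqrt{L\Delta},\sigma\sqrt{1-\mu}/(2R)\}$ and $\mathcal L(x)=\varphi(\langle g,x\rangle)$, with $\varphi$ as in (8). Assumption 1 holds.

Let $V_0=0$. At time $t$, let $V_t$ be a fresh copy of $V$ with probability $\theta_t$, and let $V_t=V_{t-1}$ otherwise. Define

$$\xi_t=\gamma\big(V_{t-1}+(V_t-V_{t-1})/\theta_t-g\big).$$

This noise has conditional mean zero. Since $\theta_t\ge1-\mu$, its conditional variance is at most $4\gamma^2R^2/\theta_t\le\sigma^2$.

As long as $\langle g,x\rangle\ge0$, the gradient equals $\gamma g$, and the momentum recursion gives $M_t=\gamma V_t$. Then $\langle g,u(M_t)\rangle\le0$, so no nonnegative step decreases $\langle g,x\rangle$. By induction, $N(\nabla\mathcal L(x_t))=\gamma$ for all $t$. This proves the theorem with $c=1/(2R)$. ∎
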